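\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Sampling Threshold for Fast Convergence of\\ Sparse Wirtinger Flow at Polynomial Sparsity}
\author{Claude}
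\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Wirtinger flow (SWF) recovers a $k$ sparse signal of length $n$ from $\mathcal{O}(k^2\log n)$ Gaussian intensities. We find the exact constant at which the complete algorithm, reusing all its data, starts to converge quickly. The measurements are real and noiseless, $k=n^{\theta}$, and SWF is given a prior sparsity $s=n^{\sigma}$ with $0<\theta\leq\sigma<\min\{1,8\theta/7\}$. The threshold is
\[
m=3\Big(\sqrt{1-\sigma}-\sqrt{(2\sigma-\theta)/3}\Big)_+^2\,k^2\log n .
\]
Above it, any fixed $k$ sparse signal is recovered to accuracy $\varepsilon$ in $\mathcal{O}(\log n+\log\frac1\varepsilon)$ iterations with high probability. Below it, if the nonzero entries have equal moduli, the iterates stay almost orthogonal to the signal for $n^{c}$ iterations, for some $c>0$. For these signals and $s=k$, the transition occurs when the estimated support contains only about $k^{2/3}$ correct indices. Overestimating the sparsity within the stated range strictly lowers the threshold whenever it is positive. For $\theta<1/3$ we also give a smaller explicit constant below which SWF, SPARTA, CoPRAM and hard thresholding pursuit find no correct index of such a signal in $n^{1-3\theta-\epsilon}$ steps.\\
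$\mathbf{keywords}$:~~sparse phase retrieval,~~Wirtinger flow,~~hard thresholding,~~lower bound,~~phase transition
\end{abstract}

\section{Introduction}
\subsection{Sparse phase retrieval problem}
In sparse phase retrieval, a vector $\bx\in\mathbb{R}^n$ with at most $k$ nonzero entries is observed through
\begin{equation}
y_i=(\ba_i^T\bx)^2,\qquad \ba_i\overset{i.i.d.}{\sim}\mathcal{N}(\mathbf{0},\bI),\qquad i=1,\dots,m.
\end{equation}
The sign of $\bx$ is lost, so the error of an estimate $\bz$ is $\mathrm{dist}(\bz,\bx)=\min\{\|\bz-\bx\|,\|\bz+\bx\|\}$.

The SWF algorithm of Yuan, Wang and Wang \cite{swf} first estimates the support. It then computes a spectral initialization on that set, and finally runs hard thresholded gradient descent. Its analysis takes $m\geq Ck^2\log n$ with $C$ so large that the estimated support is exactly right. The authors also report two observations that their analysis leaves unexplained: SWF often succeeds from a largely wrong support, and it works well when the sparsity is overestimated. We ask how many measurements these two effects can save.

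\subsection{Prior art}
Wirtinger flow was introduced in \cite{wf}. Sufficient conditions of the form $m\geq Ck^2\log n$ are known for thresholded WF \cite{clm}, SPARTA \cite{sparta}, CoPRAM \cite{copram} and hard thresholding pursuit (HTP) \cite{htp}. Some of them need no lower bound on the nonzero entries. All of them make the initialization accurate to a small constant, so the estimated support must carry most of the energy of $\bx$. From such a start, nearly linearly many measurements in $k$ suffice \cite{solt}. Fewer than $k^2$ measurements also suffice when $\bx$ has dominant entries \cite{hwf,xzw}. Xu and Eldar \cite{xe} optimize the weights in the support step, and leave aside the dependence that this step creates in the next one.

Several kinds of negative results are known. Amini and Wainwright \cite{aw} show that diagonal thresholding in sparse PCA needs order $k^2\log n$ samples to find the exact support. Li and Voroninski \cite{lv} prove a nearly quadratic lower bound for a family of convex programs. Reductions \cite{bb} and low-degree bounds \cite{av} give evidence for a quadratic computational barrier. None of these results follows the iterations of a two-stage method from a wrong support. We know of no earlier sharp threshold for such a method. Table 1 compares the guarantees.

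\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Signals & $m/(k^2\log n)$ & Conclusion\\
\hline
SWF \cite{swf}, SPARTA \cite{sparta} & no small nonzero entry & $\geq C$ & fast convergence\\
\hline
CoPRAM \cite{copram}, HTP \cite{htp} & any & $\geq C$ & fast convergence\\
\hline
SWF, Theorem 1(a) & any & $>\alpha_*$ & fast convergence\\
\hline
SWF, Theorem 1(b) & equal moduli & $<\alpha_*$ & fails for $n^c$ steps\\
\hline
All four, Theorem 2 & equal moduli & $<\alpha_0$ & fail for $n^{1-3\theta-\epsilon}$ steps\\
\hline
\end{tabular}
\caption{Guarantees for two-stage methods. The last three rows assume \eqref{scaling}, and the last one also assumes $\theta<1/3$. The constants $\alpha_*,\alpha_0$ are defined in \eqref{alphas}.}
\end{table}

Some of our ingredients are borrowed. The support step behaves like marginal screening, whose phase diagram in linear regression is given in \cite{gjwy}; Lemma 1 is the analogous computation. Expressing eigenvector entries through minors is standard in random matrix theory \cite{esy}. Leaving out one measurement was used for Wirtinger flow in \cite{mwcc}. It is also known that a relaxed sparsity level helps hard thresholding on ill-conditioned problems \cite{jtk}.

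\subsection{Contribution of this paper}
We work with noiseless real measurements, $k=n^\theta$ and prior sparsity $s=n^\sigma$, where $0<\theta\leq\sigma<\min\{1,8\theta/7\}$. In this range we give matching upper and lower bounds, including the constant, on the number of measurements that SWF needs to converge quickly for the worst signal. The threshold is not set by exact support recovery, nor by the spectral method detecting the signal. It is set by a competition inside the thresholding operator, where correct indices have to displace wrong entries of the initialization. For $s=k$ and equal moduli, they win as soon as a fraction of about $k^{-1/3}$ of the estimated support is correct.

The matching lower bound lasts for $n^c$ iterations with a small $c$. For $\theta<1/3$ we add a second lower bound, which has a smaller constant but lasts for nearly $n^{1-3\theta}$ steps. It allows any loss and any step sizes. The two constants both tend to $3$ as $\theta\to0$.

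Section 2 states the results in the order of the stages of SWF. Section 3 evaluates the constants, and Section 4 concludes. All proofs are in the Appendix.

The matrix $\bA$ has rows $\ba_i^T$ and columns $\bA_j$. The vector $\bz_S$ agrees with $\bz$ on $S$ and is zero elsewhere. We put $L=\log n$, and ``whp'' means with probability tending to one. We write $X\lesssim Y$ if $X\leq n^{\epsilon}Y$ whp for every fixed $\epsilon>0$. We write $X\ll Y$ if $X\leq n^{-c}Y$ whp for some fixed $c>0$. For an indexed family, these bounds are meant simultaneously.

\section{Threshold of Sparse Wirtinger Flow}
\subsection{Algorithm of SWF}
Given a prior sparsity $s$, Algorithm 1 of \cite{swf} proceeds as follows.
\begin{enumerate}
\item Let $S_0$ index the $s$ largest values of $\sum_i y_ia_{ij}^2$.
\item Put $\phi^2=\frac1m\sum_iy_i$ and $\tilde y_i=y_i\mathbf{1}_{\{y_i\leq9\phi^2\}}$. Let $\bz^0=\phi\bv$, where $\bv$ is a leading unit eigenvector of
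\[
\bY=\frac1m\sum_{i=1}^m\tilde y_i\,\ba_{i,S_0}\ba_{i,S_0}^T .
\]
\item With $f(\bz)=\frac1{2m}\sum_i((\ba_i^T\bz)^2-y_i)^2$, iterate
\[
\bz^{t+1}=\mathcal{T}_s\Big(\bz^t-\frac{\mu_{t+1}}{\phi^2}\nabla f(\bz^t)\Big).
\]
Here $\mathcal{T}_s$ keeps $s$ entries of largest modulus. We call their index set $S_{t+1}$.
\end{enumerate}
We allow any step sizes $\mu_t\in[\mu,0.1]$, $t\geq1$, with $\mu>0$ fixed. This covers both the constant step and the increasing schedule of \cite{swf}. The algorithm is scale equivariant, so we take $\|\bx\|=1$. The signal does not depend on $\bA$, and $S^*$ is a fixed set of size $k$ containing its support. We call $\bx$ \emph{flat} if $|x_j|=k^{-1/2}$ on $S^*$.

Throughout, $n\to\infty$, $s\geq k$, and
\begin{equation}\label{scaling}
k=n^{\theta+o(1)},\quad s=n^{\sigma+o(1)},\quad \frac{m}{k^2\log n}\to\alpha\in(0,\infty),\quad 0<\theta\leq\sigma<\min\Big\{1,\frac{8\theta}7\Big\}.
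\end{equation}
The two constants of this paper are
\begin{equation}\label{alphas}
\alpha_*=3\Big(\sqrt{1-\sigma}-\sqrt{(2\sigma-\theta)/3}\Big)_+^2,\qquad
\alpha_0=3\Big(\sqrt{1-\sigma}-\sqrt\theta\Big)_+^2 .
\end{equation}

\subsubsection{Support recovery}
Split $S_0$ into its correct part $R=S_0\cap S^*$ and its wrong part $J=S_0\setminus S^*$. Put
\[
\rho=\|\bx_R\|,\qquad r=k\rho^2,\qquad \gamma=\Big(\sqrt{1-\sigma}-\sqrt{\alpha/3}\Big)_+^2 .
\]
For a flat signal, $r=|R|$ is the number of correct indices.

\begin{lemma}
Assume \eqref{scaling}.
\begin{enumerate}
\item[(a)] If $\bx$ is flat, then $|R|\lesssim kn^{-\gamma}$. In particular, $R=\varnothing$ whp if $\alpha<\alpha_0$.
\item[(b)] If $\gamma<\theta$, then for any $k$ sparse $\bx$ we have $r\gtrsim kn^{-\gamma}$, $|R|\lesssim r$ and $\|\bA\bx_R\|_\infty\lesssim1$.
\item[(c)] If $\bx$ is flat and $s=k$, then $\PP(S_0=S^*)$ tends to $1$ for $\alpha>3(1+\sqrt\theta)^2$ and to $0$ for $\alpha<3(1+\sqrt\theta)^2$.
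\end{enumerate}
\end{lemma}

Part (c) is the limit of any analysis that requires $S_0=S^*$, such as that of \cite{swf}.

\subsubsection{Initialization evaluation}
The critical values of $r$ and $\rho$ turn out to be $r_*=(k^2/s)^{2/3}$ and $\rho_*=\sqrt{r_*/k}$. By \eqref{scaling},
\begin{equation}\label{rel}
\sqrt s\ll r_*\ll k,\qquad \rho_*=\frac{k^{3/2}}{s\,r_*}\ll\frac ks .
\end{equation}
Since $r_*/k=n^{-(2\sigma-\theta)/3+o(1)}$, Lemma 1 gives $r\gg r_*$ when $\alpha>\alpha_*$. It gives $r\ll r_*$ for flat signals when $\alpha<\alpha_*$.

Here is the informal reason for this value of $r_*$. When $r\gg\sqrt s$, the $s$ or so wrong entries of $\bz^0$ are spread over an interval of length about $1/r$. A missing correct index receives a gradient step of size about $\sqrt r/k$. Hence about $sr^{3/2}/k$ wrong entries are small enough to be displaced, and this number reaches $k$ at $r=r_*$. The next lemma makes the count rigorous.

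\begin{lemma}
Assume \eqref{scaling}.
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_*$, then $|\ip{\bx}{\bv}|\gg\rho_*$. Moreover, there is a set $\Omega\supseteq S^*$ with $|\Omega|\leq s$ and $\|\bv_{\Omega^c}\|\ll\rho_*$.
\item[(b)] If $\alpha<\alpha_*$ and $\bx$ is flat, then $|\ip{\bx}{\bv}|\ll\rho_*$. Moreover, there is a set $G\subseteq J$ with $s-|G|\ll k$ and $\min_{j\in G}|v_j|\gg\rho_*/\sqrt k$.
\item[(c)] In both cases, $\|\bA\bv\|_\infty^2\lesssim r_*$.
\end{enumerate}
\end{lemma}

\subsubsection{Hard thresholding based gradient descent}
In case (a) there is room for the whole true support. In case (b) the indices of $G$ hold almost all of the $s$ places. This leads to our main result.

\begin{theorem}
Assume \eqref{scaling} and $\mu_t\in[\mu,0.1]$.
\begin{enumerate}
\item[(a)] Let $\alpha>\alpha_*$ and let $\bx$ be any $k$ sparse unit vector. There is $T_0=\mathcal{O}(\log n)$ such that whp
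\[
\mathrm{dist}(\bz^t,\bx)\leq(1-1.9\mu)^{t-T_0}\qquad\text{for all }t\geq T_0 .
\]
\item[(b)] Let $\alpha<\alpha_*$ and let $\bx$ be flat. There is $c>0$ such that whp, for all $t\leq n^c$,
\[
|\ip{\bx}{\bz^t}|\leq n^{-c},\qquad |S_t\cap S^*|\leq kn^{-c},\qquad \mathrm{dist}(\bz^t,\bx)\geq1 .
\]
\end{enumerate}
\end{theorem}

For $\mu=0.1$, the rate in (a) is the value $0.81$ stated in \cite{swf}. No condition on the smallest nonzero entry is needed. For flat signals and $\alpha_*<\alpha<3(1-\sigma)$, Lemma 1(a) gives $\rho\to0$. In this range SWF converges from an initialization that is asymptotically orthogonal to $\bx$.

\subsection{Longer runs and other refinement stages}
Call a method \emph{greedy} if it has the following form. It starts with $V_0=S_0$. At step $t$ it chooses a nonzero $\bq^t\in\mathbb{R}^m$ as any measurable, possibly randomized, function of $\by$, of $V_0,\dots,V_t$ and of the columns indexed by $V_t$. It obtains $V_{t+1}$ by adding to $V_t$ the indices of the $2s$ largest values of $|\bA_j^T\bq^t|$. Its estimate at time $t$ is supported in $V_t$.

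SWF with arbitrary step sizes is greedy. Indeed, its gradient has the form $\bA^T\bq^t$. An entering index has one of the $s$ largest gradient entries outside $S_t$, and hence one of the $2s$ largest overall. SPARTA, HTP and CoPRAM, started from $S_0$, are also greedy. For CoPRAM, each inner CoSaMP iteration counts as a step.

\begin{theorem}
Assume \eqref{scaling} with $\theta<1/3$ and $\alpha<\alpha_0$. Let $\bx$ be flat and fix $0<\epsilon<1-3\theta$. For any greedy method, whp $V_t\cap S^*=\varnothing$ for all $t\leq n^{1-3\theta-\epsilon}$. All its estimates up to that time are therefore orthogonal to $\bx$.
\end{theorem}

For $\theta<1/4$ and polynomially small $\varepsilon$, this covers the budget of $\mathcal{O}(k\log\frac1\varepsilon)$ iterations used in \cite{swf}.

\section{Numerical values}
Table 2 evaluates the constants. Its entries come from the formulas above and are not simulations. The experiments of \cite{swf} with $n=1000$ and $k=10$ correspond to $\theta=1/3$. At this exponent, the threshold for exact support recovery is more than ten times the threshold for SWF. Overestimating the sparsity saves up to a further $28\%$. This agrees qualitatively with the observations in \cite{swf}, but we make no claim about the accuracy of these limits at $n=1000$.

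\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$\theta$ & exact support, $s=k$ & $\alpha_*$, $s=k$ & $\alpha_*$, $\sigma\uparrow8\theta/7$ & $\alpha_0$, $s=k$\\
\hline
$\to0$ & 3 & 3 & 3 & 3\\
$0.1$ & 5.20 & 1.76 & 1.62 & 1.20\\
$0.2$ & 6.28 & 1.21 & 1.03 & 0.60\\
$0.3$ & 7.19 & 0.81 & 0.61 & 0.25\\
$1/3$ & 7.46 & 0.70 & 0.50 & --\\
\hline
\end{tabular}
\caption{Thresholds for $m/(k^2\log n)$ with flat signals.}
\end{table}

\section{Conclusion}
Under \eqref{scaling}, the sample size for fast convergence of SWF can be lowered to $\alpha_*k^2\log n$ and no further. The gradient stage repairs a support that is almost entirely wrong, but for $s=k$ and $\theta<3/4$ this changes only the constant in front of $k^2\log n$.

Two questions remain open. For $\alpha_0<\alpha<\alpha_*$ we prove a polynomial delay, and we do not know whether SWF eventually converges. We also do not determine the threshold for $s\geq k^{8/7}$. There $r_*$ is no larger than $\sqrt s$, the level at which the signal part of $\bY$ is comparable to its noise.

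\section{Appendix}
\subsection{Preliminaries}
We use the Hoeffding, Bernstein, Chernoff and Berry--Esseen inequalities and the usual net arguments \cite{ver}, together with two further facts.
\begin{itemize}
\item[(F1)] A polynomial $X$ of degree at most four in Gaussian variables satisfies $\PP(|X|>t\sqrt{\EE X^2})\leq Ce^{-c\sqrt t}$ \cite[Chapter 6]{jan}.
\item[(F2)] Let $\mathbf{M}$ be symmetric, and let all its eigenvalues except the largest be at distance at least $\Gamma$ from $\lambda$. Then every unit vector $\bu$ is within $2\|\mathbf{M}\bu-\lambda\bu\|/\Gamma$ of a leading unit eigenvector \cite{dk}.
\end{itemize}
The following standard bounds hold whp. First, $\phi=1+o(1)$, $\max_iy_i\leq5L$ and $\frac1m\sum_iy_i^2=3+o(1)$. We assume these three whenever we condition on $\by$. Second, $\max|a_{ij}|\leq L$, every $m\times s$ submatrix of $\bA$ has norm at most $2\sqrt m$, and every $s\times3s$ submatrix has norm at most $C\sqrt{sL}$.

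For $\bg\sim\mathcal{N}(\mathbf{0},\bI_m)$ independent of $\by$, put
\[
W(\bg)=(6m)^{-1/2}\sum_iy_i(g_i^2-1).
\]
Expanding the chi-square moment generating function gives $\log\EE[e^{\lambda W}\mid\by]=(1+o(1))\lambda^2/2$ for $\lambda=\mathcal{O}(\sqrt L)$. By the G\"artner--Ellis theorem \cite{dz}, the tails of $W$ on this scale have the Gaussian exponent:
\begin{equation}\label{tail}
\PP\big(\pm W>t\sqrt{2L}\mid\by\big)=n^{-t_+^2+o(1)} .
\end{equation}
By monotonicity, this is uniform for bounded $t$.

The next lemma shows that selecting a column for its large score hardly affects its linear forms.

\begin{lemma}
Condition on $\by$. Uniformly over unit vectors $\bq$, $0\leq\tau\leq2\sqrt L$ and $0<u\leq1$,
\[
\PP\big(|\bq^T\bg|\leq u\mid W(\bg)>\tau\big)=n^{o(1)}u,\qquad
\PP\big(|\bq^T\bg|>L\mid W(\bg)>\tau\big)=n^{-\omega(1)} .
\]
\end{lemma}
\begin{proof}
By \eqref{tail}, $\PP(W>\tau)\geq n^{-3}$, which gives the second claim.

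Let $\zeta=\bq^T\bg$ and $\bg'=\bg+(\zeta'-\zeta)\bq$, where $\zeta'$ is an independent standard normal. Then $\bg'$ is standard Gaussian and independent of $\zeta$. The event
\[
\mathcal{B}=\big\{|\bq^T\bg'|\leq L,\ |\bq^T\mathrm{diag}(\by)\bg'|\leq L^2\big\}
\]
depends only on $\bg'$ and fails with probability $n^{-\omega(1)}$. On $\mathcal{B}\cap\{|\zeta|\leq1\}$ we have $|W(\bg)-W(\bg')|\leq CL^3/\sqrt m\leq1$. Therefore
\[
\PP(W>\tau+1)-\PP(\mathcal{B}^c)\leq\frac{\PP(|\zeta|\leq u,\ W(\bg)>\tau)}{\PP(|\zeta|\leq u)}\leq\PP(W>\tau-1)+\PP(\mathcal{B}^c).
\]
Both bounds equal $n^{o(1)}\PP(W>\tau)$ by \eqref{tail}.
\end{proof}

To control the gradient, define a multilinear form and a seminorm by
\[
\Xi(\bu_1,\dots,\bu_4)=\frac1m\sum_{i=1}^m\prod_{l=1}^4\ba_i^T\bu_l-\EE_{\ba}\prod_{l=1}^4\ba^T\bu_l,\qquad
\|\bu\|_\star=\max_{|I|\leq s}\|(\bA\bu)_I\|_6 ,
\]
where $\ba$ is an independent standard Gaussian vector. For $3s$ sparse $\bu$, the submatrix bound gives
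\begin{equation}\label{star}
\|\bu\|_\star\lesssim\sqrt s\,\|\bu\|,\qquad \|\bu\|_\star^3\lesssim\sqrt s\,\|\bA\bu\|_\infty^2\|\bu\| .
\end{equation}

\begin{lemma}
Simultaneously for all $3s$ sparse vectors $\bu_1,\dots,\bu_4$ with $\|\bu_4\|=1$,
\[
|\Xi(\bu_1,\dots,\bu_4)|\lesssim\frac{\sqrt s}{k}\prod_{l=1}^3\|\bu_l\|+\frac{\sqrt s}{k^2}\prod_{l=1}^3\|\bu_l\|_\star .
\]
\end{lemma}
\begin{proof}
We may take all four vectors to be unit vectors. Clip each factor to $[-L,L]$, which changes the expectation by $n^{-\omega(1)}$. The quadruples have a net of mesh $n^{-3}$ and size $e^{CsL}$. The clipped average and its expectation are whp $n$-Lipschitz in each argument. By Hoeffding's inequality, they differ uniformly by at most $CL^4\sqrt{sL/m}\lesssim\sqrt s/k$.

By the submatrix bound, each $\bu_l$ has at most $s/4$ rows with $|\ba_i^T\bu_l|>L$. So clipping affects a set $I$ of at most $s$ rows. By H\"older's inequality, it changes the average by at most $\frac2m\|(\bA\bu_4)_I\|\prod_{l\leq3}\|(\bA\bu_l)_I\|_6$. This gives the second term.
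\end{proof}

\subsection{Proof of Lemma 1}
Let $b_i=\ba_i^T\bx$, let $b_i'$ be independent standard normals, and put $g_{ij}=a_{ij}+(b_i'-b_i)x_j$. The $g_{ij}$ are i.i.d. standard normals independent of $\by$. Put
\[
Z_j=W(\bA_j),\qquad W_j=W\big((g_{ij})_{i\leq m}\big),\qquad \tau=\max_{j\notin S_0}Z_j .
\]
Then $S_0=\{j:Z_j>\tau\}$ almost surely. Given $\by$, the $W_j$ are i.i.d., and $Z_j=W_j$ for $j\notin S^*$.

The difference $Z_j-W_j$ is a Gaussian polynomial of degree four with variance $\mathcal{O}(x_j^2)$. Since $\EE y_ia_{ij}^2=1+2x_j^2$, its mean is
\[
\nu_j=x_j^2\sqrt{2m/3}=(1+o(1))\,kx_j^2\sqrt{\alpha/3}\,\sqrt{2L}.
\]
By (F1) and \eqref{tail}, whp all $j$ satisfy
\begin{equation}\label{couple}
|Z_j-W_j-\nu_j|\leq C|x_j|L^3,\qquad |W_j|\leq2\sqrt L .
\end{equation}
Call $j\in S^*$ heavy if $kx_j^2>K$, and light otherwise. Here $K\geq1$ is a constant so large that $\nu_j\geq10\sqrt L$ for heavy $j$. For such $j$ the error in \eqref{couple} is $o(\nu_j)$, so $Z_j$ exceeds every score outside $S^*$. As $s\geq k$, all heavy indices belong to $R$. For light indices, the error is at most $\eta=L^4/\sqrt k$.

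Fix a small $\epsilon>0$ and put $\tau_\pm=\sqrt{2(1-\sigma\pm\epsilon)L}$. By \eqref{tail} and Chernoff's inequality, whp more than $s$ indices outside $S^*$ score above $\tau_-$, and only $o(s)$ of them score above $\tau_+$. In particular, $\tau\geq\tau_-$.

\medskip\noindent\textbf{Upper bound for $|R|$.}
An index $j\in R$ with $kx_j^2\leq1$ has $W_j>\tau_--\nu_j-\eta$. This event has probability at most $n^{-\gamma+\mathcal{O}(\epsilon)}$. There are at most $r$ other indices in $R$, and there are none if $\bx$ is flat. Markov's inequality gives $|R|\lesssim kn^{-\gamma}+r$ in general, and $|R|\lesssim kn^{-\gamma}$ for flat $\bx$. Since $\alpha<\alpha_0$ implies $\gamma>\theta$, this proves (a).

\medskip\noindent\textbf{Lower bound for $r$.}
If $\tau>\tau_+$, then $|R|\geq(1-o(1))s$. Only $o(k)$ indices of $S^*$ are then missed, all of them light, so $r\geq k/2$.

Suppose instead that $\tau\leq\tau_+$. The indices with $kx_j^2\geq1-\epsilon$ carry energy at least $\epsilon$. If the heavy ones carry at least $\epsilon/2$, then $r\geq\epsilon k/2$. Otherwise at least $\epsilon k/(2K)$ of them are light. Given $\by$, each of these independently satisfies $W_j>\tau_+-\nu_j+\eta$ with probability at least $n^{-\gamma-\mathcal{O}(\epsilon)}$, and it then lies in $R$. Since $\gamma<\theta$, Chernoff's inequality gives $r\geq kn^{-\gamma-\mathcal{O}(\epsilon)}$ whp. Thus $r\gtrsim kn^{-\gamma}$, and hence $|R|\lesssim r$.

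\medskip\noindent\textbf{Bound for $\bA\bx_R$.}
Let $R(t)$ consist of the heavy indices and of the light indices with $W_j+\nu_j>t$. As $t$ varies, this gives at most $k+1$ sets, all determined by $\by$ and the moduli $|g_{ij}|$. Hoeffding's inequality for the signs of the $g_{ij}$ gives
\[
\max_{i,t}\Big|\sum_{j\in R(t)}g_{ij}x_j\Big|\lesssim1 .
\]
The sets $R$ and $R(\tau)$ differ only at light indices with $|W_j+\nu_j-\tau|\leq\eta$. By Berry--Esseen, $W_j+\nu_j$ falls in a given interval of length $\eta$ with probability at most $n^{o(1)}k^{-1/2}$. Chernoff's inequality over a grid of such intervals in $[-L,L]$ gives $|R\triangle R(\tau)|\lesssim\sqrt k$. Each of these indices has $|g_{ij}x_j|\lesssim k^{-1/2}$. Finally,
\[
\ba_i^T\bx_R=\sum_{j\in R}g_{ij}x_j+(b_i-b_i')\rho^2 ,
\]
which completes (b).

\medskip\noindent\textbf{Exact recovery.}
For flat $\bx$, \eqref{tail} and \eqref{couple} give whp
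\[
\max_{j\notin S^*}Z_j=(1+o(1))\sqrt{2L},\qquad \min_{j\in S^*}Z_j=\big(\sqrt{\alpha/3}-\sqrt\theta+o(1)\big)\sqrt{2L}.
\]
Comparing the two proves (c).\qed

\subsection{Proof of Lemma 2}
\noindent\textbf{Structure of $\bY$.}
Regard $\bY$ as a matrix on $\mathbb{R}^{S_0}$, with largest eigenvalue $\lambda$. Given $\bA\bx$, the weights $\tilde y_i$ are fixed and bounded, and the parts of the $\ba_i$ orthogonal to $\bx$ are independent Gaussians. Bernstein's inequality, on a net of the unit sphere of every support of size $s$, gives
\begin{equation}\label{spike}
\bY=\beta_0\bI+\beta_1\bx_R\bx_R^T+\bE,\qquad \|\bE\|\lesssim\sqrt s/k\ll\rho_*^2 .
\end{equation}
Here $\beta_0=\frac1m\sum_i\tilde y_i$ and $\beta_1=\frac1m\sum_i\tilde y_i(y_i-1)$ converge in probability to positive constants, about $0.97$ and $1.7$.

For $\bu$ supported in $S_0$, put $\bq(\bu)=\frac1m\bD\bA\bu$ with $\bD=\mathrm{diag}(\tilde y_i)$. Then for $j\in S_0$,
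\begin{equation}\label{q}
(\bY\bu)_j=\bA_j^T\bq(\bu),\qquad \frac{c\|\bu\|}{\sqrt m}\leq\|\bq(\bu)\|\leq\frac{C\|\bu\|}{\sqrt m}.
\end{equation}
Both inequalities use $\|\bA\bu\|\leq2\sqrt m\|\bu\|$. The lower one also uses $\ip{\bA\bu}{\bq(\bu)}=\bu^T\bY\bu\geq\beta_0\|\bu\|^2/2$.

Now condition on $S_0$ and on all columns outside $J$. This fixes $\by$ and $\tau$. The only constraint on the remaining columns is that each has a score above $\tau$. They are therefore i.i.d., with the law of $\bg$ given $W(\bg)>\tau$. Whp, $0\leq\tau\leq2\sqrt L$ whenever $J\neq\varnothing$. So Lemma 3 applies to $(\bY\bu)_j/\|\bq(\bu)\|$ for $j\in J$, provided that $\bu$ does not depend on $\bA_j$.

For $j\in J$, let $\lambda_1'\geq\lambda_2'\geq\cdots$ be the eigenvalues of the minor of $\bY$ without index $j$. Let $\bu_1,\bu_2,\dots$ be its orthonormal eigenvectors, padded with zeros. They do not depend on $\bA_j$. With $w_l=(\bY\bu_l)_j$ and $\Delta_j=\lambda-Y_{jj}$, the equation $\bY\bv=\lambda\bv$ reads
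\begin{equation}\label{eig}
(\lambda-\lambda_l')\ip{\bu_l}{\bv}=w_lv_j,\qquad \Delta_jv_j=\sum_lw_l\ip{\bu_l}{\bv}.
\end{equation}

\medskip\noindent\textbf{Proof of (b).}
Here $\rho\ll\rho_*$, so $|\ip{\bx}{\bv}|\leq\rho\ll\rho_*$. Also $\Delta_j\ll\rho_*^2$ by \eqref{spike}.

Almost surely $w_1\neq0$. Restricting $\bY$ to the span of $\bu_1$ and the $j$th coordinate vector then shows $\lambda>\lambda_1'$. So $v_j\neq0$, and \eqref{eig} gives
\begin{equation}\label{secular}
\Delta_j=\sum_l\frac{w_l^2}{\lambda-\lambda_l'},\qquad
\frac1{v_j^2}=1+\sum_l\frac{w_l^2}{(\lambda-\lambda_l')^2}\leq1+\frac{\Delta_j}{\lambda-\lambda_1'}\leq1+\frac{\Delta_j^2}{w_1^2}.
\end{equation}
This bound needs no spectral gap.

Choose a small $\delta>0$ such that $\max_j\Delta_j\leq n^{-2\delta}\rho_*^2$ whp. Let $G$ consist of those $j\in J$ for which $|w_1|/\|\bq(\bu_1)\|>n^{-\delta}k/s$. Lemma 3 and Markov's inequality give $|J\setminus G|\lesssim kn^{-\delta}$. Since $|R|\ll k$, we get $s-|G|\ll k$. For $j\in G$, \eqref{q} gives $|w_1|\gtrsim n^{-\delta}/s$. By \eqref{secular} and \eqref{rel},
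\[
|v_j|\gtrsim\min\Big\{1,\frac{n^\delta k}{s\,r_*}\Big\}=\min\Big\{1,\frac{n^\delta\rho_*}{\sqrt k}\Big\}\gg\frac{\rho_*}{\sqrt k}.
\]

\medskip\noindent\textbf{Proof of (a).}
Here $\rho\gg\rho_*$, so $\|\bE\|\ll\rho^2$. For $B\subseteq J$, consider the minor of $\bY$ without the indices in $B$. By \eqref{spike}, its largest eigenvalue is $\beta_0+(\beta_1+o(1))\rho^2$, and the others are $\beta_0+o(\rho^2)$. Let $\bv^B$ be its leading unit eigenvector, signed so that $\ip{\bx}{\bv^B}\geq0$. We may assume $\bv=\bv^\varnothing$. By (F2),
\begin{equation}\label{close}
\|\bv^B-\bx_R/\rho\|\lesssim\sqrt s/r\ll1 .
\end{equation}
Thus $\ip{\bx}{\bv}=\ip{\bx_R}{\bv}=(1+o(1))\rho\gg\rho_*$.

If $\sigma=\theta$, take $\Omega=S^*$. Then $\|\bv_{\Omega^c}\|\lesssim\sqrt s/r\lesssim\rho_*r_*/r\ll\rho_*$.

Now let $\sigma>\theta$. We will find $k$ unusually small wrong entries. For $j\in J$, \eqref{eig} gives
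\[
\Big(\Delta_j-\sum_{l\geq2}\frac{w_l^2}{\lambda-\lambda_l'}\Big)v_j=w_1\ip{\bu_1}{\bv}.
\]
Since $\sum_lw_l^2\leq\|\bE\|^2$, the bracket is $(\beta_1+o(1))\rho^2$. Hence
\begin{equation}\label{entry}
|v_j|\leq C\rho^{-2}\,\big|(\bY\bv^{\{j\}})_j\big| .
\end{equation}
Choose $k$ disjoint blocks in $J$ by a rule depending only on $J$, each of size $\lfloor|J|/k\rfloor=(1+o(1))s/k$. Let $B$ be a block. Given the columns outside $B$, the numbers $(\bY\bv^B)_j$, $j\in B$, are i.i.d. For small fixed $\epsilon>0$, Lemma 3 shows that with probability $1-\exp(-n^{\epsilon-o(1)})$ one of them has modulus at most $n^\epsilon(k/s)\|\bq(\bv^B)\|$. Together with the tail bound of Lemma 3, this gives, for all blocks at once,
\begin{equation}\label{block}
\min_{j\in B}|(\bY\bv^B)_j|\lesssim\frac1s,\qquad \max_{j\in B}|(\bY\bv^B)_j|\lesssim\frac1k .
\end{equation}
For $j\in B$, the vector $\bv^B$ is thus an approximate eigenvector of the minor without $j$, with residual $\lesssim\sqrt{|B|}/k$. By (F2), $\|\bv^{\{j\}}-\bv^B\|\lesssim\sqrt{|B|}/r$. This difference does not depend on $\bA_j$. So Lemma 3 gives, for all blocks and all their elements,
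\[
\big|\big(\bY(\bv^{\{j\}}-\bv^B)\big)_j\big|\lesssim\frac{\sqrt{s/k}}{rk}\leq\frac1s .
\]
The last step uses $r\geq\sqrt s\geq(s/k)^{3/2}$.

By \eqref{entry} and \eqref{block}, each block therefore contains an index with $|v_j|\lesssim k/(sr)$. Let $F$ contain one such index from each block, and put $\Omega=(S_0\setminus F)\cup S^*$. Then $|\Omega|\leq s$ and
\[
\|\bv_{\Omega^c}\|=\|\bv_F\|\lesssim\frac{k^{3/2}}{sr}=\rho_*\frac{r_*}{r}\ll\rho_* .
\]

\medskip\noindent\textbf{Proof of (c).}
Let $\tilde\lambda_l$ and $\tilde\bu_l$ be the ordered eigenvalues and unit eigenvectors of
\[
\bY^{(i)}=\bY-\frac{\tilde y_i}m\ba_{i,S_0}\ba_{i,S_0}^T ,
\]
and put $\omega_l=\ba_i^T\tilde\bu_l$. Changing the signs of entries $a_{ij}$ with $j\notin S^*$ preserves the law of $\bA$. It leaves $\by$, $S_0$ and $\bY^{(i)}$ unchanged. Hoeffding's inequality for these signs gives the first of the bounds
\begin{equation}\label{signs}
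|\ba_{i,J}^T\tilde\bu_l|\lesssim1,\qquad \sum_l(\ba_{i,R}^T\tilde\bu_l)^2=\|\ba_{i,R}\|^2\lesssim|R| ,
\end{equation}
for all $i$ and $l$. The second follows from $\max|a_{ij}|\leq L$.

We have $(\lambda-\tilde\lambda_l)\ip{\tilde\bu_l}{\bv}=\frac{\tilde y_i}m\omega_l\,\ba_i^T\bv$. Expand $\ba_i^T\bv$ in the basis $\tilde\bu_l$ and use this identity for $l>N$. For any $N$ with $\lambda>\tilde\lambda_{N+1}$, we obtain
\begin{equation}\label{loo}
(1-\delta_N)|\ba_i^T\bv|\leq\Big(\sum_{l\leq N}\omega_l^2\Big)^{1/2},\qquad
\delta_N=\frac{\tilde y_i}m\sum_{l>N}\frac{\omega_l^2}{\lambda-\tilde\lambda_l}.
\end{equation}

In case (a), take $N=1$. Since $\bY^{(i)}\preceq\bY$, the denominators are at least $c\rho^2$, and $\delta_1\lesssim s/(kr)\ll1$. Since $\|\bY-\bY^{(i)}\|\lesssim s/k^2$, the bound \eqref{close} also holds for $\tilde\bu_1$, suitably signed. By \eqref{signs} and Lemma 1(b),
\[
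|\omega_1|\lesssim1+\frac1\rho+\sqrt{|R|}\,\frac{\sqrt s}{r}\lesssim\sqrt{s/r}\leq\sqrt{r_*}.
\]

In case (b), we first show that the eigenvalues of $\bY$ do not cluster at $\lambda$. Let $j$ be the smallest index in $J$, and fix $\epsilon>0$. Consider the first $M$ ratios $|w_l|/\|\bq(\bu_l)\|$. By Lemma 3 and Markov's inequality, at least half of them exceed $n^{-\epsilon}$, except with probability $n^{-\epsilon+o(1)}$. A union bound over powers of two gives $\sum_{l\leq M}w_l^2\gtrsim M/k^2$ for all $M\leq s-1$. By \eqref{secular},
\[
\lambda-\lambda_M'\geq\frac1{\Delta_j}\sum_{l\leq M}w_l^2\gtrsim\frac{M}{k^2\rho_*^2}.
\]
Interlacing and $\bY^{(i)}\preceq\bY$ give $\tilde\lambda_{M+1}\leq\lambda_M'$ for every $i$. Take $N=\lceil r_*\rceil$ and recall that $|R|\ll r_*$. By \eqref{signs},
\[
\delta_N\lesssim\rho_*^2\sum_{l>N}\frac{\omega_l^2}{l-1}\lesssim\rho_*^2\Big(L+\frac{|R|}N\Big)\ll1,\qquad
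\sum_{l\leq N}\omega_l^2\lesssim N+|R|\lesssim r_* .
\]
In both cases \eqref{loo} proves (c).\qed

\subsection{Proof of Theorem 1}
\noindent\textbf{Bound for the gradient noise.}
Separate the gradient from its expectation at a fixed point $\bz$:
\[
\tfrac12\nabla f(\bz)=(3\|\bz\|^2-1)\bz-2\ip{\bx}{\bz}\bx+\bxi(\bz),\qquad
\ip{\bxi(\bz)}{\bu}=\Xi(\bz-\bx,\bz+\bx,\bz,\bu).
\]
Put $H(\bz)=\max_{|S|\leq2s}\|\bxi(\bz)_S\|$. Let $\mathcal{Z}$ be the set of $s$ sparse vectors of the form $c_1\bv+c_2\bx+\bw$, where $|c_1|,|c_2|\leq5$, $\bw$ is $3s$ sparse and $\|\bw\|\leq2\rho_*$. By \eqref{star} and Lemma 2(c),
\[
\|\bv\|_\star^3\lesssim r_*\sqrt s,\qquad \|\bx\|_\star^3\lesssim\sqrt s,\qquad \|\bw\|_\star^3\lesssim s^{3/2}\rho_*^3 .
\]
Lemma 4 and \eqref{rel} then give
\begin{equation}\label{tube}
\sup_{\bz\in\mathcal{Z}}H(\bz)\lesssim\frac{\sqrt s}k+\rho_*\cdot\frac{\rho_*s}k+\rho_*\Big(\frac{\rho_*s}k\Big)^2\ll\rho_* .
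\end{equation}
In the same way, all $s$ sparse $\bz$ with $0<\|\bz-\bx\|\leq L\rho_*$ satisfy
\begin{equation}\label{local}
\frac{H(\bz)}{\|\bz-\bx\|}\lesssim\frac{\sqrt s}k+\frac s{k^2}\big(s^{1/6}+\sqrt s\,\rho_*\big)^2\ll1 .
\end{equation}
The rest of the proof is deterministic.

\medskip\noindent\textbf{Bound for the norm.}
Put $h_t=2\mu_{t+1}/\phi^2\in[\mu,0.21]$, $p_t=\ip{\bx}{\bz^t}$ and $\kappa_t=1+h_t(1-3\|\bz^t\|^2)$. Define $\be^t$ by
\begin{equation}\label{step}
\bz^{t+1}=\mathcal{T}_s\big(\kappa_t\bz^t+2h_tp_t\bx-h_t\bxi(\bz^t)\big)=\kappa_t\bz^t+2h_tp_t\bx+\be^t ,
\end{equation}
and let $\Pi_t=\kappa_0\cdots\kappa_{t-1}$. We claim that
\begin{equation}\label{norm}
\|\bz^t\|\in[0.5,1.05]\ \text{ and }\ \|\be^t\|\leq0.04\mu\quad\Longrightarrow\quad\|\bz^{t+1}\|\in[0.5,1.05].
\end{equation}
Indeed, in this range $\kappa_t\in[0.51,1.06]$. With $u=\|\bz^t\|$,
\[
u+h_tu(1-3u^2)\leq\|\bz^{t+1}-\be^t\|\leq u+3h_tu(1-u^2).
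\]
The left side is at least $u+0.04\mu$ for $u\leq0.55$, and at least $0.54$ otherwise. The right side is at most $1.02$ for $u\leq1.02$, and at most $u-0.1\mu$ otherwise. This proves \eqref{norm}.

\medskip\noindent\textbf{Proof of (b).}
Let $\bu$ be supported in a set $S$ of size $s$, with $\|\bu-\bz^0\|\leq6\rho_*$. Each $j\in G\setminus S$ contributes $\phi^2v_j^2\gg\rho_*^2/k$ to $\|\bu-\bz^0\|^2$, so $|G\setminus S|\ll k$. As $G$ is disjoint from $S^*$, we have uniformly over such $\bu$ and $S$
\begin{equation}\label{blocked}
k\|\bx_S\|^2=|S\cap S^*|\leq|S\setminus G|=s-|G|+|G\setminus S|\ll k .
\end{equation}

Rescale the iterates as $\bu^t=\bz^t/\Pi_t$. Suppose that $\|\bu^t-\bz^0\|\leq\rho_*$, $\Pi_t>0$ and $\|\bz^t\|\in[0.5,1.05]$, which is true for $t=0$. Then $\Pi_t\in[0.4,1.1]$, $\bz^t\in\mathcal{Z}$ and $|\ip{\bx}{\bu^t}|\leq2\rho_*$. By \eqref{step},
\[
\bu^{t+1}=\mathcal{T}_s(\bu^t+\bg^t),\qquad
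\bg^t=\frac{2h_t}{\kappa_t}\ip{\bx}{\bu^t}\bx-\frac{h_t}{\Pi_{t+1}}\bxi(\bz^t).
\]
Let $\Theta=S_t\cup S_{t+1}$. The vector $\bu^{t+1}$ is a best $s$ sparse approximation of $\bu^t+\bg^t_\Theta$, and $\bu^t$ is $s$ sparse. Hence
\begin{equation}\label{move}
\|\bu^{t+1}-\bu^t\|\leq2\|\bg^t_\Theta\|\leq4\rho_*\|\bx_\Theta\|+3H(\bz^t).
\end{equation}
We use this twice. First, by \eqref{tube}, the right side is at most $5\rho_*$. So \eqref{blocked} applies to both $S_t$ and $S_{t+1}$, and $\|\bx_\Theta\|\ll1$. Substituting this back into \eqref{move} gives
\[
\|\bu^{t+1}-\bu^t\|\leq n^{-c}\rho_* ,
\]
with $c>0$ independent of $t$. Moreover, $\be^t=\Pi_{t+1}(\bu^{t+1}-\bu^t)-2h_tp_t\bx$ has norm $\mathcal{O}(\rho_*)$, so \eqref{norm} applies.

By induction, our suppositions hold for all $t\leq n^c$. At these times $|p_t|\leq3\rho_*$, the set $S_t$ satisfies \eqref{blocked}, and $\mathrm{dist}(\bz^t,\bx)^2\geq1.25-6\rho_*$. Decreasing $c$ if necessary proves (b).

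\medskip\noindent\textbf{Proof of (a): the cost of thresholding.}
Let $\Omega\supseteq S^*$ be any set with $|\Omega|\leq s$, and put $d_t=\|\bz^t_{\Omega^c}\|$. If $\kappa_t>0$, then
\begin{equation}\label{thr}
d_{t+1}\leq\kappa_td_t+H(\bz^t),\qquad \|\be^t\|\leq2\big(\kappa_td_t+H(\bz^t)\big).
\end{equation}
The first bound holds because $\bx$ vanishes outside $\Omega$.

For the second, let $\tilde\bz$ be the argument of $\mathcal{T}_s$ in \eqref{step}. Since $|\Omega|\leq|S_{t+1}|$, we have $\|\tilde\bz_{\Omega\setminus S_{t+1}}\|\leq\|\tilde\bz_{S_{t+1}\setminus\Omega}\|=d_{t+1}$. With $\Theta=\Omega\cup S_{t+1}$,
\[
\be^t=-h_t\bxi(\bz^t)_\Theta-\tilde\bz_{\Omega\setminus S_{t+1}}-\kappa_t\bz^t_{\Theta^c},
\]
and the bound follows.

\medskip\noindent\textbf{Proof of (a): reaching the signal.}
Take $\Omega$ from Lemma 2(a), and choose the sign of $\bx$ so that $p_0>0$. Let $\epsilon_0=n^{-c}\rho_*$ bound both $d_0$ and the supremum in \eqref{tube}. Put $\epsilon_1=L^2\epsilon_0$ and $T_0=\lceil C_0L\rceil$, where $C_0$ is a large constant depending on $\mu$.

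We show by induction that, for $t\leq T_0$,
\[
\|\bz^t\|\in[0.5,1.05],\qquad \bz^t\in\mathcal{Z},\qquad \|\be^t\|\leq\epsilon_1 .
\]
Suppose that this holds at all times $i<t$. The norm bound at time $t$ follows from \eqref{norm}. Since $\|\bz^{i+1}\|\geq\kappa_i\|\bz^i\|-\epsilon_1$, we have $\kappa_i\leq(1+2\epsilon_1)\|\bz^{i+1}\|/\|\bz^i\|$. So every product of consecutive $\kappa_i$ with $i<t$ is at most $3$.

Let $\bP=\bI-\bx\bx^T$. By \eqref{step}, the $3s$ sparse vector $\bw=\bP(\bz^t-\Pi_t\bz^0)$ has norm at most $3T_0\epsilon_1\leq\rho_*$. Hence
\[
\bz^t=\Pi_t\phi\bv+(p_t-\Pi_tp_0)\bx+\bw\in\mathcal{Z}.
\]
Finally, \eqref{thr} gives $d_t\leq3(t+1)\epsilon_0$ and then $\|\be^t\|\leq\epsilon_1$. This closes the induction.

Now put $\chi_t=\|\bP\bz^t\|/p_t$. As long as $\mu p_t\geq\epsilon_1$, we have $p_{t+1}\geq(\kappa_t+h_t)p_t$. Using $1/p_t\leq2(1+\chi_t)$, we get
\[
\chi_{t+1}\leq\frac{\kappa_t}{\kappa_t+h_t}\chi_t+4\epsilon_1(1+\chi_t)\leq\Big(1-\frac\mu2\Big)\chi_t+4\epsilon_1 .
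\]
Thus $\chi_t\leq\chi_0+o(1)$ and $p_t\geq p_0/7\gg\epsilon_1$, so the proviso holds up to time $T_0$. For large $C_0$, it follows that $\|\bP\bz^t\|=\mathcal{O}(\epsilon_1)$ for $T_0/2\leq t\leq T_0$. At these times $p_t\in[0.49,1.05]$ and
\[
1-p_{t+1}=(1-p_t)\big(1-3h_tp_t(1+p_t)\big)+\mathcal{O}(\epsilon_1),\qquad 2\mu\leq3h_tp_t(1+p_t)\leq1.36 .
\]
Therefore $\|\bz^{T_0}-\bx\|=\mathcal{O}(\epsilon_1)\leq\rho_*$.

\medskip\noindent\textbf{Proof of (a): the final rate.}
From now on use \eqref{thr} with $\Omega=S^*$. The map
\[
\bz\mapsto\big(1+h_t(1-3\|\bz\|^2)\big)\bz+2h_t\ip{\bx}{\bz}\bx
\]
fixes $\bx$. Its derivative there has eigenvalues $1-2h_t$ and $1-6h_t$, so we obtain the following. Put $\bar h_t=\max\{1-2h_t,|1-6h_t|\}$, which equals $1-2h_t$ because $h_t\leq1/4$. While $\|\bz^t-\bx\|\leq L\rho_*$, we have $\kappa_t=\bar h_t+o(1)$ and $\bar h_t\leq1-2\mu$. Then \eqref{local} and \eqref{thr} give
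\begin{align*}
\|\bz^{t+1}-\bx\|&\leq(1-2\mu+o(1))\|\bz^t-\bx\|+2d_t,\\
d_{t+1}&\leq(1-2\mu+o(1))d_t+o(1)\|\bz^t-\bx\| .
\end{align*}
Hence $U_t=\|\bz^t-\bx\|+40d_t/\mu$ satisfies $U_{t+1}\leq(1-1.9\mu)U_t$ for large $n$. Since $U_{T_0}=\mathcal{O}(\rho_*)$, the iterates never leave this neighborhood, and (a) follows.\qed

\subsection{Proof of Theorem 2}
Fix the internal randomness of the method. Define an auxiliary run in which every selection, including that of $S_0$, is made only among the indices outside $S^*$. Its vectors $\bq^t$, normalized to unit length, are functions of $\by$ and of the columns outside $S^*$. Put $\beta=1-2\theta-\epsilon/2$ and $\tau_1=\sqrt{2\beta L}$.

\medskip\noindent\textbf{Bound for the correct columns.}
Condition on $\by$ and on the columns outside $S^*$. For $j\in S^*$, the entries of $\bA_j$ are independent. The $i$th has the law of $\pm\sqrt{y_i/k}+\sqrt{1-1/k}\,g$, with a fair sign and an independent standard normal $g$. It is centered and subgaussian with variance proxy at most $1+5L/k$. Therefore
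\[
\PP\big(|\bA_j^T\bq^t|\geq\tau_1\big)\leq n^{-\beta+o(1)} .
\]
There are at most $n^{1-2\theta-\epsilon+o(1)}$ pairs $(j,t)$ with $j\in S^*$ and $t\leq n^{1-3\theta-\epsilon}$. So whp $|\bA_j^T\bq^t|<\tau_1$ for all of them.

\medskip\noindent\textbf{Bound for the wrong columns.}
For a fixed unit vector $\bq$, the number of $j\notin S^*$ with $|\bA_j^T\bq|>\tau_1+1$ is binomial with mean $n^{2\theta+\epsilon/2+o(1)}$. Since $\sigma<2\theta$, this number is at least $2s$, except with probability $\exp(-n^{2\theta+\epsilon/3})$.

The unit sphere of $\mathbb{R}^m$ has a net of mesh $1/(2\sqrt m)$ and size $\exp(n^{2\theta+o(1)})$. Also, whp every column has norm at most $2\sqrt m$. So whp, for every unit vector $\bq$, at least $2s$ indices outside $S^*$ satisfy $|\bA_j^T\bq|>\tau_1$.

\medskip
By Lemma 1(a), whp $S_0\cap S^*=\varnothing$, so the actual run and the auxiliary run start from the same set. If they agree up to time $t$, they choose the same $\bq^t$. By the two bounds, its $2s$ largest correlations all lie outside $S^*$, so the runs also agree at time $t+1$. Induction on $t$ completes the proof.\qed

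\end{document}
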